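# Minimax estimation of entropy-regularized optimal transport maps between log-concave measures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the entropy-regularized optimal transport (EOT) map between two measures of full support can be estimated, jointly in the sample size $n$ and the regularization $\varepsilon$. For strongly log-concave measures on $\mathbb R^d$, $d\ge3$, whose log-densities have bounded Hessians, the minimax squared $L^2$-error is of exact order
$$\frac{\varepsilon^{1-d/2}}{n}\,\min\Big\{\log n,\frac1\varepsilon\Big\}^{d/2}$$
when $n^{-\theta}\le\varepsilon\le1$ and $\theta<2/(d+4)$. The in-sample Sinkhorn estimator attains this rate. For $0\le\varepsilon\le n^{-2/(d+4)}$, which includes the Brenier map, the minimax error is $n^{-6/(d+4)}$ up to a logarithmic factor, and a linear combination of two Sinkhorn estimators attains it. We also prove the variance conjecture of Werenski, Murphy and Aeron for all strongly log-concave pairs, and their conjectured $1/n$ rate for Gaussians. Up to logarithms, the $1/n$ rate holds with polynomial dependence on $\varepsilon$ whenever one marginal satisfies a Poincaré inequality and the other has exponential tails. The main tool is a deterministic bound on the nonlinear part of the EOT cost by negative Sobolev norms along the Schrödinger bridge.

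## 1 Introduction

The EOT map $T_\varepsilon$ is used both in its own right and as a computable proxy for the Brenier map $T_0$. In either role, one needs to know how the estimation error depends on $n$ and $\varepsilon$ together. For compactly supported measures the squared error is $O(1/n)$, with a constant exponential in $1/\varepsilon$ [3, 4]. Fast rates with polynomial constants are known for regular measures on bounded sets [5, 6], and [7] treats a discrete measure paired with a subGaussian one. For the sample EOT map as an estimator of $T_0$, the best rate we know of is $n^{-2/d}$, proved for compact supports by Kato and Wang [9] and improving on [8]. This is slower than the minimax rates for smoother maps [10].

Werenski, Murphy and Aeron [1] studied the case where both supports are unbounded, using an estimator of Stromme [2]. For a subGaussian source and a strongly log-concave target they obtained a squared error of order $\varepsilon^{-\lceil5d/4\rceil-3}n^{-1/3}$. They conjectured that the variance is $O(1/n)$, and that the whole error is $O(1/n)$ for Gaussians. They also asked about the tradeoff between the rate in $n$ and the dependence on $\varepsilon$. We find the optimal dependence on both parameters.

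### 1.1 Main Contributions

1. Theorem 1 is a stability inequality for the EOT cost. It has an absolute constant, holds for all subGaussian measures, and does not require the perturbation to be small.
2. Theorem 3 gives the rate $1/n$ for every strongly log-concave pair. This proves Conjecture 1 of [1] for such pairs, and Conjecture 3 of [1] for any fixed number of batches. Theorem 4 gives the same rate up to logarithms when one marginal satisfies a Poincaré inequality.
3. Theorem 5, the main result, identifies the minimax rate for every $\varepsilon\in[0,1]$. It is exact for $\varepsilon\ge n^{-\theta}$ and exact up to logarithms otherwise. For fixed $\varepsilon$ and large $n$, the rate is $\varepsilon^{1-d}/n$.

## 2 Problem Set-Up, Notations, and Preliminaries

We write $\mu(u)=\int u\,d\mu$, $|\cdot|$ for the Euclidean norm, and $B_R$ for the closed centered ball of radius $R$. The standard Gaussian measure and its density are both denoted by $\gamma$. Constants in $\lesssim$ depend only on $d$ and, in Section 5 and Appendix C, on the parameter $K$ introduced there.

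A measure satisfies a *Poincaré inequality with constant $C_P$* if $\operatorname{Var}_\mu(u)\le C_P\,\mu(|\nabla u|^2)$ for all Lipschitz $u\in C^1$. It is *$c$-strongly log-concave* if its density on its affine hull is $e^{-V}$, where $V-\frac c2|\cdot|^2$ is convex and may take the value $+\infty$. Such a measure has $C_P\le1/c$ and covariance at most $I/c$. By Caffarelli's theorem [19], it is a $c^{-1/2}$-Lipschitz image of $\gamma$.

### 2.1 Preliminaries on Entropy-Regularized Optimal Transport

For $\varepsilon>0$ and measures with finite second moments, let
$$S_\varepsilon(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\pi\big(\tfrac12|x-y|^2\big)+\varepsilon\,\mathsf{KL}(\pi\,\|\,\mu\otimes\nu).$$
A coupling is the minimizer $\pi_\varepsilon$ exactly when its density relative to $\mu\otimes\nu$ has the form
$$p_\varepsilon(x,y)=e^{(f(x)+g(y)-|x-y|^2/2)/\varepsilon}=e^{(x\cdot y-\varphi(x)-\psi(y))/\varepsilon}$$
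with integrable potentials. In that case $S_\varepsilon(\mu,\nu)=\mu(f)+\nu(g)$ [22]. The EOT map is $T_\varepsilon(x)=\mathbb E_{\pi_\varepsilon}[Y\mid X=x]$.

For subGaussian measures we choose the potentials so that $p_\varepsilon(x,\cdot)\nu$ and $p_\varepsilon(\cdot,y)\mu$ are probability measures for all $x,y$ [23]. Then $\varphi$ and $\psi$ are smooth and convex, with $\nabla\varphi=T_\varepsilon$ and $\varepsilon\nabla^2\varphi(x)=\operatorname{Cov}(Y\mid X=x)$.

The *Schrödinger bridge* $(Z_t)_{0\le t\le1}$ is obtained by drawing $(X,Y)\sim\pi_\varepsilon$ and joining $X$ to $Y$ by a Brownian bridge of variance $\varepsilon t(1-t)$. We use the following standard facts [21]. The process is Markov, and on $[0,1)$ it solves
$$dZ_t=b_t(Z_t)\,dt+\sqrt\varepsilon\,d\mathsf B_t,\qquad b_t(z)=\frac{\mathbb E[Y\mid Z_t=z]-z}{1-t},\tag{1}$$
where $\mathsf B$ is a Brownian motion. The law of $Y$ given $Z_t=z$ is proportional to
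$$\exp\Big(\frac{z\cdot y-t|y|^2/2}{(1-t)\varepsilon}-\frac{\psi(y)}\varepsilon\Big)\,\nu(dy).\tag{2}$$
Reversing time exchanges the roles of $\mu$ and $\nu$.

Let $\rho_t$ be the law of $Z_t$, let $P_{s,t}$ be the transition kernels, and put $P_t=P_{0,t}$. Let $Q_t(y,\cdot)$ be the law of $Z_t$ given $Y=y$. Write $k_t(x,\cdot)$ and $l_t(y,\cdot)$ for the densities of $P_t(x,\cdot)$ and $Q_t(y,\cdot)$ relative to $\rho_t$. The semigroup property of the heat kernel gives
$$p_\varepsilon(x,y)=\int k_t(x,z)\,l_t(y,z)\,\rho_t(dz),\qquad 0<t<1.\tag{3}$$

For a probability measure $\alpha$, define
$$\|\alpha-\rho_t\|_{-1,t}=\sup\{\alpha(u)-\rho_t(u):u\in C_c^\infty,\ \rho_t(|\nabla u|^2)\le1\}.$$
By cutoff and mollification, the supremum is unchanged if all bounded $C^1$ functions are allowed.

### 2.2 Estimators of EOT Maps

We observe independent samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$, with empirical measures $\mu_n,\nu_n$. Let $p_n$ be the relative density of their EOT coupling, and set $T_n(X_i)=\frac1n\sum_jp_n(X_i,Y_j)Y_j$. The *in-sample estimator* $T^{(1)}_{n,\varepsilon}(x)$ of [1, 2] is the value of $T_n(X_1)$ after $X_1$ is replaced by $x$. Its risk is
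$$\mathcal R(n,\varepsilon):=\mathbb E\|T^{(1)}_{n,\varepsilon}-T_\varepsilon\|^2_{L^2(\mu)}=\mathbb E|T_n(X_1)-T_\varepsilon(X_1)|^2.$$
Jensen's inequality and the marginal constraints give
$$\mathbb E|T_n(X_1)|^4\le\nu(|y|^4),\qquad\mathbb E|T_\varepsilon(X_1)|^4\le\nu(|y|^4).\tag{4}$$

The estimator $\hat T_n$ of [1, 2] averages $k$ independent in-sample estimators, each built from $m=n/k$ points. It satisfies
$$\mathbb E\|\hat T_n-\mathbb E\hat T_n\|_{L^2(\mu)}^2\le\frac{\mathcal R(m,\varepsilon)}k,\qquad\mathbb E\|\hat T_n-T_\varepsilon\|_{L^2(\mu)}^2\le\mathcal R(m,\varepsilon).\tag{5}$$
It therefore suffices to study a single batch.

## 3 Analysis Overview

We first bound the bias of the empirical cost, and then show that this bias controls the whole error of the map. Most proofs are in the appendices.

Define the nonlinear part of the cost by
$$\Gamma(\mu',\nu')=S_\varepsilon(\mu',\nu')-\mu'(f)-\nu'(g),$$
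and write $\Gamma_n=\Gamma(\mu_n,\nu_n)$. Then $\mathbb E\Gamma_n=\mathbb ES_\varepsilon(\mu_n,\nu_n)-S_\varepsilon(\mu,\nu)$.

**Theorem 1.** *Let $\mu,\nu$ be subGaussian and let $\mu',\nu'$ be finitely supported probability measures. If $I=[a,b]$ and $I'=[a',b']$ with $0\le a<b\le a'<b'\le1$, then*
$$\Gamma(\mu',\nu')\le\frac2{|I|^2}\int_I\|\mu'P_t-\rho_t\|_{-1,t}^2\,dt+\frac2{|I'|^2}\int_{I'}\|\nu'Q_t-\rho_t\|_{-1,t}^2\,dt.$$

The idea is to run the population bridge forward from $\mu'$ and backward from $\nu'$, which smooths both measures at no cost. Each is then steered to the population law, and the two halves are joined. This is an entropic analogue of Peyre's bound on $W_2$ by the $\dot H^{-1}$ norm [14]. Smoothing before applying that bound is the method of [15, 16] for random matching, where the smoothing itself has a transport cost.

To estimate the right side, we need one property of the conditional laws.

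**Definition 1.** A subGaussian pair is *$\sigma^2$-regular* at level $\varepsilon$ if the laws (2), and their counterparts for $X$, have covariance at most $\sigma^2I$ for all $t$ and $z$. In that case we set
$$L=\max\{1,\sigma^2/\varepsilon\},\qquad t_0=\frac1{4L},\qquad\Lambda=\frac{26L}\varepsilon,$$
$$\kappa_\mu(x)=\Big(\int e^{-\Lambda|x-x'|^2}\mu(dx')\Big)^{-1},\qquad\mathcal N_\mu=\mu(\kappa_\mu).$$

A pair supported in $B_R$ is $R^2$-regular. A $c$-strongly log-concave pair is $c^{-1}$-regular, because $\varphi$ and $\psi$ are convex. These are the two mechanisms used in [1]. The number $\mathcal N_\mu$ replaces the covering number in [5]. It bounds a $\chi^2$-information, the quantity that governs smoothed empirical measures in [17].

The remaining results of this section assume $\sigma^2$-regularity.

**Lemma 1.** *For all $x$ and $t\ge t_0/3$,*
$$\int k_t(x,z)^2\rho_t(dz)\le2\kappa_\mu(x),\qquad\int p_\varepsilon(x,y)^2\,e^{|y-T_\varepsilon(x)|^2/(4d\sigma^2)}\,\nu(dy)\le2\kappa_\mu(x).$$

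**Lemma 2.** *For $0\le s\le t\le t_0$ and each $z$, there is a random matrix $J$ with $\|J\|\le2$ such that*
$$\nabla P_{s,t}u(z)=\mathbb E[J^\top\nabla u(Z_t)\mid Z_s=z]\qquad\text{for all }u\in C_c^\infty.$$
*If $\mu$ has Poincaré constant $C_P$, then $\rho_t$ has Poincaré constant at most $4(C_P+\varepsilon t)$.*

**Proposition 1.** *For every Borel set $A$,*
$$\mathbb E\int_A|T^{(1)}_{n,\varepsilon}-T_\varepsilon|^2\,d\mu\le8d\sigma^2\Big(\frac{\mathbb E\Gamma_n}\varepsilon+\frac2n\int_A\kappa_\mu\,d\mu\Big).$$

In [1] a transport inequality is applied to the averaged coupling, so it controls only the bias. Proposition 1 works with each realization of the sample and therefore controls the variance too. Its exponential test function comes from [8].

**Theorem 2.** *If one of $\mu,\nu$ has Poincaré constant $C_P$, then for an absolute constant $C$,*
$$\mathcal R(n,\varepsilon)\le Cd\sigma^2\Big(1+\frac{LC_P}\varepsilon\Big)\frac{\mathcal N_\mu+\mathcal N_\nu}n.$$

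*Proof.* In bounding $\mathbb E\Gamma_n$, we may assume by symmetry that $\mu$ satisfies the inequality. For $t\in[t_0/3,t_0]$, Lemmas 2 and 1 give
$$\mathbb E\|\mu_nP_t-\rho_t\|_{-1,t}^2\le4(C_P+\varepsilon t_0)\,\mathbb E\Big\|\frac1n\sum_ik_t(X_i,\cdot)-1\Big\|^2_{L^2(\rho_t)}\le8(C_P+\varepsilon t_0)\frac{\mathcal N_\mu}n.$$
Since $1-t\ge t_0/3$, the time-reversed Lemma 1 gives the same bound for $\nu_nQ_t$, with $\mathcal N_\nu$. Theorem 1 with $I=[t_0/3,2t_0/3]$ and $I'=[2t_0/3,t_0]$ yields
$$\mathbb E\Gamma_n\le(192LC_P+48\varepsilon)(\mathcal N_\mu+\mathcal N_\nu)/n.$$
Now apply Proposition 1 with $A=\mathbb R^d$. ∎

## 4 Strongly Log-Concave Measures and Poincaré Inequalities

To apply Theorem 2, it remains to bound $\mathcal N_\mu$.

**Lemma 3.** *If $\mu$ is supported in $B_R$, then $\mathcal N_\mu\lesssim(1+R\sqrt\Lambda)^d$. If $\mu=\Phi_\#\gamma$ for a $c^{-1/2}$-Lipschitz map $\Phi$, and $s=1+2\Lambda/c$, then*
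$$\kappa_\mu(\Phi(\xi))\,\gamma(\xi)\le(s/2\pi)^{d/2}e^{-|\xi|^2/(2s)},\qquad\mathcal N_\mu\le s^d.$$

### 4.1 Strongly Log-Concave Measures

Taking $\sigma^2=C_P=1/c$ in Theorem 2 and using Lemma 3 gives the following.

**Theorem 3.** *Let $\mu,\nu$ be $c$-strongly log-concave, and put $\beta=\max\{(c\varepsilon)^{-1},(c\varepsilon)^{-2}\}$. For all $d,n\ge1$ and $\varepsilon>0$,*
$$\mathcal R(n,\varepsilon)\le\frac{Cd}{c\,n}(1+52\beta)^{d+1},$$
*where $C$ is absolute.*

By (5), the variance of $\hat T_n$ is $O(1/n)$ for every choice of batches, and its total error is $O(1/n)$ for fixed $k$. All Gaussian pairs are covered. When $c\ge d$, the normalization used in the Gaussian dimension experiment of [1], the constant is bounded uniformly in $d$.

### 4.2 One Marginal with a Poincaré Inequality

A truncation argument removes the regularity assumption at the price of logarithms.

**Theorem 4.** *Suppose that $\mu(e^{|x|/s})\le2$ and $\nu(e^{|y|/s})\le2$, and that one of the two measures has Poincaré constant $C_P$. For $n\ge2$ and $0<\varepsilon\le1$,*
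$$\mathcal R(n,\varepsilon)\le\frac{C(d,s,C_P)}n\Big(\frac{\log^2n}\varepsilon\Big)^{d+2}.$$

This includes a subGaussian source with a strongly log-concave target, the setting in which [1] obtained $n^{-1/3}$.

## 5 Minimax Rates

**Definition 2.** For $K\ge2$, let $\mathcal C_K$ be the set of pairs of probability densities $\mu=e^{-V}$, $\nu=e^{-W}$ with $V,W\in C^\infty(\mathbb R^d)$ and
$$K^{-1}I\preceq\nabla^2V\preceq KI,\qquad K^{-1}I\preceq\nabla^2W\preceq KI.$$
The minimax risk, taken over all estimators based on the two samples, is
$$\mathcal M(n,\varepsilon)=\inf_{\hat T}\sup_{\mathcal C_K}\mathbb E\|\hat T-T_\varepsilon\|^2_{L^2(\mu)}.$$

No bounds on higher derivatives of $V$ or $W$ are assumed.

**Theorem 5.** *Let $d\ge3$, $n\ge3$ and $\varepsilon_n=n^{-2/(d+4)}$.*

*(a) For $0<\varepsilon\le1$ and every pair in $\mathcal C_K$,*
$$\mathcal R(n,\varepsilon)\lesssim\frac{\varepsilon^{1-d/2}}n\min\Big\{\log n,\frac1\varepsilon\Big\}^{d/2}.$$

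*(b) For $\varepsilon_n\le\varepsilon\le1$,*
$$\mathcal M(n,\varepsilon)\gtrsim\frac{\varepsilon^{1-d/2}}n\min\Big\{1+\log\frac\varepsilon{\varepsilon_n},\frac1\varepsilon\Big\}^{d/2}.$$
*In particular, if $\theta<2/(d+4)$ and $n^{-\theta}\le\varepsilon\le1$, then (a) is the minimax rate, up to constants depending on $d,K,\theta$.*

*(c) For $0\le\varepsilon\le\varepsilon_n$,*
$$n^{-6/(d+4)}\lesssim\mathcal M(n,\varepsilon)\lesssim n^{-6/(d+4)}(\log n)^{3d/(d+4)}.$$
*With $\eta=\min\{1,((\log n)^{d/2}/n)^{2/(d+4)}\}$, the upper bound is attained by*
$$\tilde T=\Big(2-\frac{2\varepsilon}\eta\Big)T^{(1)}_{n,\eta/2}+\Big(\frac{2\varepsilon}\eta-1\Big)T^{(1)}_{n,\eta}.$$

Informally, each cube of side $\sqrt\varepsilon$ contributes $\varepsilon/n$ to the risk. The sample occupies a ball of radius about $\sqrt{\log n}$, and cubes beyond radius $\varepsilon^{-1/2}$ contribute little. Counting the cubes in the smaller ball gives (a). The unbounded support is thus responsible for the change from $\varepsilon^{1-d/2}$ to $\varepsilon^{1-d}$ as $n$ grows.

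The proof of (a) replaces the Poincaré inequality in Theorem 2 by an eigenvalue count. It also uses a smaller value of $\sigma^2$, which follows from a theorem of Chewi and Pooladian [18].

**Lemma 4.** *For a pair in $\mathcal C_K$ and $0<\varepsilon\le1$, we have $\nabla^2\varphi,\nabla^2\psi\preceq KI$, and the pair is $2K\varepsilon$-regular.*

Part (c) needs an expansion that is uniform over the class.

**Proposition 2.** *For a pair in $\mathcal C_K$ and $0\le\varepsilon\le1$,*
$$\big\|T_\varepsilon-T_0+\tfrac\varepsilon2\nabla V\big\|_{L^2(\mu)}\lesssim\varepsilon^{3/2}.$$

Mulcahy and Pal [11] identified this first-order term, with an $o(\varepsilon)$ remainder, under smoothness and log-concavity assumptions. Comparing the bridge with a diffusion in symmetrized relative entropy goes back to [12] for equal marginals. What we add is the uniform remainder $\varepsilon^{3/2}$ under Hessian bounds alone. Extrapolation in $\varepsilon$ was used for the cost in [13]. At $\varepsilon=0$, Kato and Wang [9, Appendix B] obtain the upper bound $n^{-6/(d+4)}$ with a different estimator.

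*Proof of the upper bound in (c).* We have $\varepsilon\le\eta$, so the two coefficients of $\tilde T$ are bounded. They sum to one, and the same combination of $\eta/2$ and $\eta$ equals $\varepsilon$. By Proposition 2, this combination of $T_{\eta/2}$ and $T_\eta$ is within $O(\eta^{3/2})$ of $T_\varepsilon$. Part (a) now gives
$$\mathbb E\|\tilde T-T_\varepsilon\|_{L^2(\mu)}^2\lesssim\eta^3+\frac{\eta^{1-d/2}(\log n)^{d/2}}n\lesssim\Big(\frac{(\log n)^{d/2}}n\Big)^{6/(d+4)}.\qquad∎$$

## 6 Open Problems and Conclusion

**The Extended Estimator.** The in-sample estimator solves a new EOT problem for each query point. Our proof uses the exchangeability of that point with the sample, and does not cover the out-of-sample extension of [8]. We expect the bound of Theorem 5(a) to hold for that estimator as well.

**The Remaining Logarithm.** Our upper and lower bounds differ by a power of $\log n$ when $\varepsilon\le\varepsilon_nn^{o(1)}$. An estimator that smooths more strongly in the tails may close this gap.

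**Weaker Assumptions.** We do not claim that the powers of $\varepsilon$ in Theorems 3 and 4 are optimal. We also do not settle the variance conjecture for arbitrary subGaussian pairs.

**Conclusion.** For well-conditioned log-concave measures, Sinkhorn estimators attain the minimax rate at every level of regularization, up to logarithms in the range just described. No compactness is needed, and the rate $1/n$ is compatible with the optimal polynomial dependence on $\varepsilon$.

## A Proofs From Section 3

### A.1 Proof of Theorem 1

Put $\tau=b$ and $\Delta_t=\|\mu'P_t-\rho_t\|_{-1,t}$. Denote the two terms on the right side of the theorem by $\varepsilon E_1$ and $\varepsilon E_2$. We may assume that both are finite.

*Step 1: one marginal.* We claim that for every bounded continuous $u$,
$$\rho_\tau(u)\le\mu'(\log P_\tau e^u)+E_1.\tag{6}$$

Let $G_t=\log P_{t,\tau}e^u$. This function is bounded, and it is smooth for $0<t<\tau$. The process $e^{G_t(Z_t)}$ is a martingale bounded away from zero and infinity. By Itô's formula, $y(t)=\rho_t(G_t)-\rho_\tau(u)$ is absolutely continuous on $(0,\tau)$, with
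$$y'(t)=-\tfrac\varepsilon2\rho_t(|\nabla G_t|^2).$$
Jensen's inequality gives $y\ge0$ and $G_0\ge P_tG_t$.

Let $D=\rho_\tau(u)-\mu'(G_0)$, and suppose that $D>0$. For almost every $t\in I$,
$$D+y(t)=\rho_t(G_t)-\mu'(G_0)\le(\rho_t-\mu'P_t)(G_t)\le\Delta_t\sqrt{-2y'(t)/\varepsilon}.$$
Divide by $D+y(t)$, integrate over $I$, and apply Cauchy–Schwarz:
$$|I|^2\le\int_I\Delta_t^2\,dt\cdot\frac2\varepsilon\int_I\frac{-y'(t)}{(D+y(t))^2}\,dt\le\frac2{\varepsilon D}\int_I\Delta_t^2\,dt.$$
Thus $D\le E_1$, which is (6).

*Step 2: joining the halves.* Let $f',g'$ be the potentials of $(\mu',\nu')$. Set $\hat f=(f'-f)/\varepsilon$ and $\hat g=(g'-g)/\varepsilon$, so that $\Gamma/\varepsilon=\mu'(\hat f)+\nu'(\hat g)$. Define
$$F(z)=\int e^{\hat f(x)}k_\tau(x,z)\,\mu'(dx),\qquad H(z)=\int e^{\hat g(y)}l_\tau(y,z)\,\nu'(dy).$$
These functions are positive, continuous and $\rho_\tau$-integrable. By (3), $\rho_\tau(FH)=1$.

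Let $u_N$ be $-\log F$ truncated to $[-N,N]$. By (6) and Jensen's inequality,
$$\mu'(\hat f)+\rho_\tau(u_N)\le\log\mu'(e^{\hat f}P_\tau e^{u_N})+E_1=\log\rho_\tau(Fe^{u_N})+E_1.$$
We have $Fe^{u_N}\le1+e^{-N}F$, and $\log^+F$ is integrable. Letting $N\to\infty$ gives
$$\mu'(\hat f)\le\rho_\tau(\log F)+E_1.$$
Since $I'\subset[\tau,1]$, time reversal gives $\nu'(\hat g)\le\rho_\tau(\log H)+E_2$. Add the two inequalities and use $\rho_\tau(\log(FH))\le\log\rho_\tau(FH)=0$. ∎

### A.2 Proof of Lemma 1

For $0<t\le1$, the kernel $P_t$ is an exponential family in $x$:
$$P_t(x,dz)=e^{x\cdot z/(t\varepsilon)-A(x)}\,m_t(dz).$$
At $t=1$ we have $k_1=p_\varepsilon$. The construction of the bridge gives
$$\nabla^2A(x)=\frac{\operatorname{Cov}(Z_t\mid X=x)}{(t\varepsilon)^2}\preceq\lambda I,\qquad\lambda:=\frac{\sigma^2}{\varepsilon^2}+\frac{1-t}{t\varepsilon}.$$
For $t\ge t_0/3$ we have $\lambda\le\Lambda/2$.

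Fix $x$ and let $\xi=z/(t\varepsilon)-\nabla A(x)$. Under $P_t(x,\cdot)$, the Hessian bound implies $\mathbb Ee^{v\cdot\xi}\le e^{\lambda|v|^2/2}$ for all $v$. Let $v_0$ be the mean of $x'-x$ under the probability measure $\kappa_\mu(x)e^{-\Lambda|x-x'|^2}\mu(dx')$. Taylor's formula, followed by Jensen's inequality for that measure, gives
$$\frac1{k_t(x,z)}\ge\int e^{(x'-x)\cdot\xi-\lambda|x'-x|^2/2}\,\mu(dx')\ge\frac{e^{v_0\cdot\xi+\lambda|v_0|^2}}{\kappa_\mu(x)}.$$

Write $e^{|\xi|^2/(4d\lambda)}=\mathbb E_Ne^{\xi\cdot N/\sqrt{2d\lambda}}$ with $N\sim\gamma$. Then
$$\mathbb E\,e^{-v_0\cdot\xi+|\xi|^2/(4d\lambda)}\le\mathbb E_N\,e^{\frac\lambda2|v_0-N/\sqrt{2d\lambda}|^2}\le\Big(1-\frac1{2d}\Big)^{-d/2}e^{\lambda|v_0|^2}\le2e^{\lambda|v_0|^2}.$$
Hence
$$\int k_t(x,z)^2e^{|\xi|^2/(4d\lambda)}\rho_t(dz)\le2\kappa_\mu(x).$$
This implies the first claim, and at $t=1$ it is the second. ∎

### A.3 Proof of Lemma 2

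Differentiating (1) with the help of (2) gives
$$\nabla b_t(z)=\frac{\operatorname{Cov}(Y\mid Z_t=z)}{\varepsilon(1-t)^2}-\frac I{1-t}.\tag{7}$$
For $t\le t_0$, this matrix is bounded, symmetric and at most $2LI$. The Jacobian of the stochastic flow of (1) solves $\dot J=\nabla b_t(Z_t)J$, so $\|J\|\le e^{2Lt_0}\le2$. The gradient formula follows by the chain rule.

In particular, $|\nabla P_{s,t}u|^2\le4P_{s,t}|\nabla u|^2$. The Itô isometry then gives
$$\operatorname{Var}_{\rho_t}(u)=\operatorname{Var}_\mu(P_tu)+\varepsilon\int_0^t\rho_s(|\nabla P_{s,t}u|^2)\,ds\le4(C_P+\varepsilon t)\rho_t(|\nabla u|^2).\qquad∎$$

### A.4 Proof of Proposition 1

Write $x=X_1$, $q_j=p_n(x,Y_j)/n$ and $w_j=p_\varepsilon(x,Y_j)/n$. Define
$$D=\sum_j\Big(q_j\log\frac{q_j}{w_j}-q_j+w_j\Big)\ge0.$$
We have $\sum_jq_j=1=\mathbb E\sum_jw_j$. Also, $\varepsilon\log(p_n/p_\varepsilon)$ is the difference between the empirical and population sums of potentials. Exchangeability of the rows and the marginal constraints therefore give $\mathbb ED=\mathbb E\Gamma_n/\varepsilon$, as in [1, 2].

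Put $a=4d\sigma^2$ and $v(y)=y-T_\varepsilon(x)$. For $\lambda\in\mathbb R^d$, let
$$\phi(y)=\lambda\cdot v(y)-a|\lambda|^2/2,\qquad h=e^{-a|\lambda|^2/2}.$$
Young's inequality $q\phi\le q\log(q/w)-q+we^\phi$ gives
$$\sum_jq_j\phi(Y_j)\le D+\int(e^\phi-1)\,p_\varepsilon(x,\cdot)\,d\nu_n.\tag{8}$$
Since $\nabla^2\varphi\preceq(\sigma^2/\varepsilon)I$, the population version of the last integral satisfies
$$\int(e^\phi-1)\,p_\varepsilon(x,\cdot)\,d\nu\le e^{(\sigma^2-a)|\lambda|^2/2}-1\le\sqrt h-1\le-\frac{1-h}2.$$

To control the fluctuation for all $\lambda$ at once, define $\mathcal E(u)\in L^2(\gamma)$ by $\mathcal E(u)(z)=e^{u\cdot z-|u|^2/2}$. Then $\langle\mathcal E(u),\mathcal E(u')\rangle=e^{u\cdot u'}$, so
$$e^{\phi(y)}-1=\big\langle\mathcal E(v(y)/\sqrt a),\ h\mathcal E(\sqrt a\lambda)-1\big\rangle,\qquad\|h\mathcal E(\sqrt a\lambda)-1\|^2=2(1-h).$$
Let
$$U=\int\mathcal E(v(y)/\sqrt a)\,p_\varepsilon(x,y)\,(\nu_n-\nu)(dy).$$
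The integral in (8) is at most
$$-\frac{1-h}2+\|U\|\sqrt{2(1-h)}\le\|U\|^2.$$
Choosing $\lambda=(T_n(x)-T_\varepsilon(x))/a$, we obtain
$$|T_n(x)-T_\varepsilon(x)|^2\le2a(D+\|U\|^2).$$
By Lemma 1, $\mathbb E[\|U\|^2\mid X_1=x]\le2\kappa_\mu(x)/n$. Multiply by $\mathbf 1_A(X_1)$, take expectations, and use $D\ge0$. ∎

## B Proofs From Section 4

### B.1 Proof of Lemma 3

Partition $B_R$ into $O((1+R\sqrt\Lambda)^d)$ cells of diameter at most $\Lambda^{-1/2}$. On a cell $A$ of positive mass, $\kappa_\mu\le e/\mu(A)$. This proves the first claim.

For the second claim,
$$\kappa_\mu(\Phi(\xi))^{-1}\ge\int e^{-\Lambda|\xi-\xi'|^2/c}\,\gamma(d\xi')=s^{-d/2}e^{-(1-1/s)|\xi|^2/2}.$$
Rearranging gives the pointwise bound, whose integral is $s^d$. ∎

### B.2 Proof of Theorem 4

Constants in this proof may depend on $s$ and $C_P$. Let $\Pi$ be the projection onto $B_R$, where $R=1+8s\log n$. Each marginal gives mass at most $2n^{-8}$ to $B_R^c$. Hence
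$$\|X-\Pi X\|_{L^2}+\|Y-\Pi Y\|_{L^2}\lesssim n^{-2}.\tag{9}$$

The projected pair is $R^2$-regular, and projection does not increase Poincaré constants. Denote its relative density and map by $\bar p$ and $\bar T$. By Theorem 2 and Lemma 3, the risk for this pair is $\lesssim(R^2/\varepsilon)^{d+2}/n$.

With probability at least $1-4n^{-7}$, the projection moves no sample point. By (4) and Cauchy–Schwarz, the complementary event contributes $O(1/n)$ to the risk. It remains to compare $T_\varepsilon$ with $\bar T\circ\Pi$.

The measure $\pi'=\bar p(\Pi x,\Pi y)\,\mu\otimes\nu$ is a coupling of $\mu$ and $\nu$, and $\bar T(\Pi x)=\mathbb E_{\pi'}[\Pi Y\mid X=x]$. Because $\pi'$ and $\pi_\varepsilon$ have the same marginals, the potentials cancel in
$$\mathsf{KL}(\pi_\varepsilon\|\pi')+\mathsf{KL}(\pi'\|\pi_\varepsilon)=\frac1\varepsilon\int(x\cdot y-\Pi x\cdot\Pi y)\,d(\pi_\varepsilon-\pi')\lesssim\frac1{\varepsilon n^2}.$$
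The last step uses (9). Pinsker's inequality, applied conditionally on $X$, and (9) now give
$$\|T_\varepsilon-\bar T\circ\Pi\|^2_{L^2(\mu)}\lesssim R^2/(\varepsilon n^2).\qquad∎$$

## C Proofs From Section 5

The upper bounds are invariant under translating either measure. In C.2 and C.3 we therefore assume that both are centered. All their moments are then bounded in terms of $d$ and $K$, and $|\nabla V(x)|+|\nabla W(x)|\lesssim1+|x|$.

### C.1 Proof of Lemma 4

Chewi and Pooladian [18] prove that if $\nabla^2V\preceq\beta I$ and $\nabla^2W\succeq\alpha I$, then $\nabla^2\varphi\preceq\sqrt{\beta/\alpha}\,I$ for every $\varepsilon>0$. This gives the first claim.

The negative log-density of $X$ given $Y$ thus has Hessian at most $(2K/\varepsilon)I$. The Cramér–Rao inequality yields
$$\nabla^2\psi=\operatorname{Cov}(X\mid Y)/\varepsilon\succeq I/(2K).$$
Every law (2) is therefore $(2K\varepsilon)^{-1}$-strongly log-concave. The argument for $X$ is symmetric. ∎

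### C.2 Proof of Theorem 5(a)

By Lemma 4, $L=2K$ and $\Lambda\asymp1/\varepsilon$. Write $X_i=\Phi(\xi_i)$ with $\xi_i\sim\gamma$, where $\Phi$ is the Brenier map from $\gamma$ to $\mu$. By Caffarelli's theorem, $\Phi$ and its inverse are $\sqrt K$-Lipschitz.

Choose a radius $R$ and a set $A$ as follows:

- If $\log n\le1/\varepsilon$, take $R^2=12\log n$ and $A=B_R$.
- Otherwise, take $R^2=1/\varepsilon$ and $A=\mathbb R^d$.

Put $M=R^d\varepsilon^{-d/2}$. We must show that $\mathcal R(n,\varepsilon)\lesssim\varepsilon M/n$. In both cases $\varepsilon M\ge1$ and $\gamma(A^c)\lesssim n^{-3}$, and Lemma 3 gives
$$\int_{A\cup B_{R+1}}\kappa_\mu\circ\Phi\,d\gamma\lesssim M.\tag{10}$$

*Step 1: expanding the norm.* Fix $t\in[t_0/3,t_0]$. Choose $u_k\in C_c^\infty$ whose gradients form an orthonormal basis of the closure of $\{\nabla u:u\in C_c^\infty\}$ in $L^2(\rho_t)$. Define
$$w_k=(P_tu_k)\circ\Phi-\rho_t(u_k),$$
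and write $w_\alpha=\sum_k\alpha_kw_k$ for finitely supported $\alpha$. These functions have $\gamma$-mean zero. They satisfy
$$\int(w_\alpha^2+|\nabla w_\alpha|^2)\,d\gamma\lesssim|\alpha|^2,\qquad\sum_k|\nabla w_k|^2\lesssim\kappa_\mu\circ\Phi.\tag{11}$$
The first bound follows from Lemma 2 and the Gaussian Poincaré inequality. For the second, Lemma 2 expresses $\partial_iP_tu(x)$ as the $L^2(\rho_t)$ inner product of $\nabla u$ with a vector field bounded by $2k_t(x,\cdot)$. Bessel's inequality and Lemma 1 then apply.

By Lemmas 1 and 2, the functional $\mu_nP_t-\rho_t$ has finite norm. Therefore
$$\|\mu_nP_t-\rho_t\|^2_{-1,t}=\sum_k\Big(\frac1n\sum_iw_k(\xi_i)\Big)^2.$$
On the event $\mathcal A$ that all $\xi_i$ lie in $A$, we may replace $w_k$ by $\mathbf 1_Aw_k$. This gives
$$\mathbb E\big[\mathbf 1_{\mathcal A}\|\mu_nP_t-\rho_t\|^2_{-1,t}\big]\le\frac1n\sum_k\int_Aw_k^2\,d\gamma+\sum_k\Big(\int_{A^c}w_k\,d\gamma\Big)^2.\tag{12}$$
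Duality in $\alpha$ and (11) show that, for every Borel set $E$,
$$\sum_k\Big(\int_Ew_k\,d\gamma\Big)^2\lesssim\gamma(E).\tag{13}$$
So the last term of (12) is $O(n^{-3})$.

*Step 2: counting eigenvalues.* We show that $\sum_k\int_Aw_k^2\,d\gamma\lesssim\varepsilon M$. For Lipschitz $w$, integration by parts gives
$$\int|\nabla(w\sqrt\gamma)|^2\,d\xi+\frac14\int|\xi|^2w^2\,d\gamma=\int|\nabla w|^2\,d\gamma+\frac d2\int w^2\,d\gamma.\tag{14}$$

Let $0\le\zeta\le1$ be a 1-Lipschitz cutoff, equal to one on $B_R$ and zero outside $B_{R+1}$. Set $v_k=\zeta w_k\sqrt\gamma$. By (11) and (14),
$$\int\Big|\nabla\sum_k\alpha_kv_k\Big|^2d\xi\lesssim|\alpha|^2,\qquad\sum_k\int|\nabla v_k|^2\,d\xi\lesssim\sum_k\int_{B_{R+1}}(|\nabla w_k|^2+w_k^2)\,d\gamma\lesssim M.$$
The last inequality uses (10), (11), (13), and the Poincaré inequality for $\gamma$ conditioned on $B_{R+1}$.

Let $(\lambda_j,e_j)$ be the Dirichlet eigenpairs of $-\Delta$ on the cube $(-R-1,R+1)^d$, in increasing order. Then $\lambda_j\gtrsim j^{2/d}/R^2$. Put $a_j=\lambda_j\sum_k\langle v_k,e_j\rangle^2$. The preceding bounds imply $a_j\lesssim1$ and $\sum_ja_j\lesssim M$. Since $d\ge3$,
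$$\sum_k\int_{B_R}w_k^2\,d\gamma\le\sum_j\frac{a_j}{\lambda_j}\lesssim R^2\sum_{j\le M}j^{-2/d}+R^2M^{1-2/d}\lesssim\varepsilon M.$$

If $A=\mathbb R^d$, we also need the exterior of $B_R$. By (14), the Gaussian Poincaré inequality, (10) and (11),
$$\sum_k\int_{B_R^c}w_k^2\,d\gamma\lesssim R^{-2}\sum_k\int|\nabla w_k|^2\,d\gamma\lesssim\varepsilon M.$$
Thus the right side of (12) is $O(\varepsilon M/n)$.

*Step 3: conclusion.* The same argument applies to $\nu_nQ_t$ for $t\in[1-t_0,1-t_0/3]$, with a corresponding event $\mathcal A'$. Theorem 1 gives
$$\mathbb E[\mathbf 1_{\mathcal A\cap\mathcal A'}\Gamma_n]\lesssim\varepsilon M/n.$$

The complementary event has probability $O(n^{-2})$. On it we use the product coupling, which gives
$$\Gamma_n\le(\mu_n\otimes\nu_n)\big(\varphi(x)+\psi(y)-x\cdot y\big).$$
Averaging the Taylor bound from Lemma 4 over its base point gives $\varphi(x)\le\mu(\varphi)+C(1+|x|^2)$, and similarly for $\psi$. Also $\mu(\varphi)+\nu(\psi)\le\pi_\varepsilon(x\cdot y)\le C$. So the positive part of $\Gamma_n$ has bounded second moment, and the complementary event contributes $O(1/n)$. Hence $\mathbb E\Gamma_n\lesssim\varepsilon M/n$.

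Finally, apply Proposition 1 to the set $\Phi(A)$, using (10) and $\sigma^2=2K\varepsilon$. By (4), the integral over the complement of $\Phi(A)$ contributes $O(n^{-3/2})$. ∎

### C.3 Proof of Proposition 2

*Step 1: regularity of $T_0$.* Write $T_0=\nabla\varphi_0$ and $A=\nabla^2\varphi_0$. By Caffarelli's theory, $\varphi_0$ is smooth, $K^{-1}I\preceq A\preceq KI$, and
$$\log\det A=W\circ T_0-V.$$

Rescale this equation from the ball $B(x,(1+|x|)^{-1})$ to the unit ball, keeping Hessians unchanged and subtracting an affine function. The equation is concave and uniformly elliptic on the range of $A$, and its right side has bounded Lipschitz norm. The interior estimate for such equations [20, Theorems 6.6 and 8.1] bounds the rescaled solution in $C^{2,\alpha}$ on a smaller ball, for some $\alpha>0$.

The right side is then bounded in $C^{1,\alpha}$, so Schauder estimates for the differentiated equation give a $C^{3,\alpha}$ bound. The twice-differentiated equation now has a bounded right side, and Calderón–Zygmund estimates give a $W^{4,4}$ bound. Only two derivatives of $V$ and $W$ have been used. Undoing the scaling and summing over a cover yields
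$$|\nabla^3\varphi_0(x)|\lesssim1+|x|,\qquad\int|\nabla^4\varphi_0|^4\,\omega\,dx\lesssim1,\qquad\omega(x):=(1+|x|)^{-d-9}.\tag{15}$$

*Step 2: a diffusion with the correct marginals.* The maps $\Theta_t=(1-t)\,\mathrm{id}+tT_0$ are uniformly bi-Lipschitz. Let $\rho_t^0=(\Theta_t)_\#\mu$, and define $\phi_t$ by
$$\phi_t(\Theta_t(x))=\varphi_0(x)-\tfrac12|x|^2+\tfrac t2|T_0(x)-x|^2.$$
These satisfy $\partial_t\phi+\frac12|\nabla\phi|^2=0$ and $\partial_t\rho^0+\operatorname{div}(\rho^0\nabla\phi)=0$. Consequently, $\Psi=\phi+\frac\varepsilon2\log\rho^0$ satisfies
$$\partial_t\Psi+\tfrac12|\nabla\Psi|^2+\tfrac\varepsilon2\Delta\Psi=\varepsilon^2q,\qquad q:=\tfrac14\Delta\log\rho^0+\tfrac18|\nabla\log\rho^0|^2.\tag{16}$$
Since $\log\rho_t^0\circ\Theta_t=-V-\log\det\nabla\Theta_t$, (15) gives $|\nabla\log\rho^0_t(z)|\lesssim1+|z|$ and $\int q_t^4\,\omega\lesssim1$.

Let $\mathbb P^0$ be the law of the solution of
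$$dZ_t=\nabla\Psi_t(Z_t)\,dt+\sqrt\varepsilon\,d\mathsf B_t,\qquad Z_0\sim\mu.$$
The drift is smooth and has linear growth, so the solution is unique. The curve $\rho^0_t$ solves its Fokker–Planck equation. By the superposition principle [24], the marginals of $\mathbb P^0$ are $\rho_t^0$.

*Step 3: comparison with the bridge.* By Girsanov's theorem and (16), the density of $\mathbb P^0$ relative to the law of $X+\sqrt\varepsilon\,\mathsf B$ is
$$\exp\Big(\frac{\Psi_1(Z_1)-\Psi_0(Z_0)}\varepsilon-\varepsilon\Xi\Big),\qquad\Xi:=\int_0^1q_t(Z_t)\,dt.$$
The corresponding log-density of the bridge law $\mathbb P$ is a function of $Z_0$ plus a function of $Z_1$. All these endpoint functions have at most quadratic growth.

We check that $\Xi$ has bounded second moment under both laws. By (7), the stochastic flow of (1) has Jacobian determinant at least $(1-t)^d$. Hence the density of $\rho_t$ is uniformly bounded for $t\le1/2$, and by time reversal for all $t$. The densities $\rho_t^0$ are also uniformly bounded, and both families have uniformly bounded moments. For $\rho$ in either family,
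$$\rho(q_t^2)\le\Big(\int q_t^4\,\omega\Big)^{1/2}\Big(\int\rho^2/\omega\Big)^{1/2}\lesssim1.$$

The two laws have the same marginals at times $0$ and $1$. It follows that
$$\mathcal J:=\mathsf{KL}(\mathbb P\|\mathbb P^0)+\mathsf{KL}(\mathbb P^0\|\mathbb P)=\varepsilon(\mathbb E\,\Xi-\mathbb E^0\,\Xi)\lesssim\varepsilon\sqrt{\mathcal J}.$$
The last step uses Cauchy–Schwarz and the bound of squared Hellinger distance by relative entropy. Thus $\mathcal J\lesssim\varepsilon^2$.

The laws $\pi_\varepsilon(\cdot\mid x)$ are $(2K\varepsilon)^{-1}$-strongly log-concave. Their $T_1$ inequalities, used as in [1], and the chain rule for relative entropy give
$$\big\|\mathbb E^0[Z_1\mid Z_0=\cdot\,]-T_\varepsilon\big\|_{L^2(\mu)}^2\le4K\varepsilon\,\mathcal J\lesssim\varepsilon^3.\tag{17}$$

*Step 4: expanding the diffusion.* Under $\mathbb P^0$, the variable $U_t=\Theta_t^{-1}(Z_t)$ has law $\mu$ for every $t$, and $Z_1=T_0(U_1)$. With $A_t=\nabla\Theta_t=(1-t)I+tA$, a change of variables shows that $U$ has generator
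$$u\mapsto\tfrac\varepsilon2e^V\operatorname{div}(e^{-V}A_t^{-2}\nabla u).$$
Its drift is $O(\varepsilon(1+|x|))$ and its diffusion coefficient is $O(\sqrt\varepsilon)$. Hence $\mathbb E^0|U_t-U_0|^4\lesssim\varepsilon^2$.

Itô's formula gives
$$\mathbb E^0[Z_1\mid Z_0]=T_0(U_0)+\varepsilon\int_0^1\mathbb E^0[F_t(U_t)\mid U_0]\,dt,\qquad F_t:=\tfrac12e^V\operatorname{div}(e^{-V}A_t^{-2}A).\tag{18}$$
Since $\int_0^1A_t^{-2}A\,dt=I$, we have $\int_0^1F_t\,dt=-\frac12\nabla V$.

By (15), $|F_t(x)|\lesssim1+|x|$ and $\int|\nabla F_t|^4\omega\lesssim1$. Let $H_t$ be $1+|x|$ plus the maximal function of $|\nabla F_t|$ over radii at most $2$. The maximal inequality and $e^{-V}\lesssim\omega$ give $\mu(H_t^4)\lesssim1$. Moreover,
$$|F_t(x)-F_t(x')|\lesssim|x-x'|\,(H_t(x)+H_t(x')).$$
For $|x-x'|\le1$ this is the pointwise Sobolev inequality [25], and otherwise it follows from the growth bound.

Cauchy–Schwarz now gives $\mathbb E^0|F_t(U_t)-F_t(U_0)|^2\lesssim\varepsilon$. Substitute this into (18) and combine with (17). ∎

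### C.4 Proof of the Lower Bounds in Theorem 5

It suffices to treat $K=2$. We use the standard method of testing among sums of bumps, as in [10].

*The hypotheses.* Let $0<\delta\le1$ and $1\le\ell\le1/\delta$ satisfy
$$n\delta^{d+4}e^{-d\ell^2/2}\gtrsim1.\tag{19}$$
Choose $M\asymp(\ell/\delta)^d$ disjoint open cubes $C_i\subset[-\ell,\ell]^d$ of side $\delta$, with $M\ge8$. On each cube, $\gamma$ varies by a bounded factor. Let $\chi_i$ be the copy on $C_i$ of a fixed nonzero function $\chi\in C_c^\infty((0,1)^d)$ with $|\chi|\le1$. For $\omega\in\{0,1\}^M$, put
$$\tilde u_\omega=\sum_i\frac{c_0\,\omega_i}{\sqrt{n\gamma(C_i)}}\,\chi_i,\qquad u_\omega=\tilde u_\omega-\gamma(\tilde u_\omega).$$

By (19), the coefficients are $O(c_0\delta^2)$. Thus $u_\omega$ and its first two derivatives are $O(c_0)$ uniformly. For small $c_0$, the density $(1+u_\omega)\gamma$ satisfies the Hessian bounds of $\mathcal C_2$. Also,
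$$n\gamma(u_\omega^2)\le c_0^2M.$$

The Varshamov–Gilbert lemma gives a family consisting of $0$ and at least $2^{M/8}$ other vectors, at pairwise Hamming distance at least $M/8$. In both constructions below, the law of the data under $\omega$ has relative entropy at most $2c_0^2M$ from its law under $0$. The source density is always at least $\gamma/2$. For small $c_0$, Fano's method [26, Theorem 2.5] therefore gives
$$\mathcal M(n,\varepsilon)\gtrsim\min_{\omega\ne\omega'}\|T_\varepsilon^\omega-T_\varepsilon^{\omega'}\|^2_{L^2(\gamma)}.\tag{20}$$
Below, $w=u_\omega-u_{\omega'}$ for distinct members of the family, and all norms are in $L^2(\gamma)$.

*Small regularization.* Take $\delta=\sqrt{\varepsilon_n}$, $\ell=1$, $\mu=\gamma$ and $\nu_\omega=(1+u_\omega)\gamma$. Then $\gamma(w^2)\gtrsim c_0^2\delta^4$ and $\operatorname{Lip}(w)\lesssim c_0\delta$. Testing against $w$ gives
$$\|T_0^\omega-T_0^{\omega'}\|\ge W_1(\nu_\omega,\nu_{\omega'})\ge\frac{\gamma(w^2)}{\operatorname{Lip}(w)}\gtrsim c_0\delta^3.$$
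The source is fixed, so the first-order term in Proposition 2 does not depend on $\omega$. Hence there is $c_1=c_1(d)\in(0,1]$ such that $\|T_\varepsilon^\omega-T_\varepsilon^{\omega'}\|\gtrsim\delta^3$ whenever $\varepsilon\le c_1\varepsilon_n$. By (20), $\mathcal M(n,\varepsilon)\gtrsim n^{-6/(d+4)}$ in this range.

*The range $c_1\varepsilon_n\le\varepsilon\le1$.* Take
$$\delta=\sqrt\varepsilon,\qquad\ell^2=\min\{1/\varepsilon,\ 1+\log^+(\varepsilon/\varepsilon_n)\}.$$
Condition (19) holds because $n\delta^{d+4}=(\varepsilon/\varepsilon_n)^{(d+4)/2}$. We choose a new $c_0$, depending on $c_1$.

The EOT coupling $\pi$ of $\gamma$ with itself is Gaussian, with correlation $r\in(0,1)$ determined by $r^{-1}-r=\varepsilon$. In particular, $r\ge e^{-\varepsilon/2}$. Its conditional expectation operator is
$$\mathsf Ou(x)=\mathbb E\,u\big(rx+\sqrt{1-r^2}\,N\big),\qquad N\sim\gamma.$$

We perturb this coupling directly, so that the perturbed map is explicit. The measure $(1+u_\omega(y))\pi$ has marginals
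$$\mu_\omega=(1+\mathsf Ou_\omega)\gamma,\qquad\nu_\omega=(1+u_\omega)\gamma.$$
The operator $\mathsf O$ contracts $L^2(\gamma)$ and the uniform norms of derivatives. So this pair lies in $\mathcal C_2$ and satisfies the required entropy bound. The perturbed coupling has the form given in Section 2.1, so it is optimal for its marginals, and
$$T^\omega_\varepsilon(x)=rx+\varepsilon\nabla\log(1+\mathsf Ou_\omega)(x).$$
Subtracting two such maps gives
$$\frac{T_\varepsilon^\omega-T_\varepsilon^{\omega'}}\varepsilon=\frac{\nabla\mathsf Ow}{1+\mathsf Ou_\omega}-\frac{\mathsf Ow\ \nabla\mathsf Ou_{\omega'}}{(1+\mathsf Ou_\omega)(1+\mathsf Ou_{\omega'})}.$$
The Gaussian Poincaré inequality gives $\|\mathsf Ow\|\le\|\nabla\mathsf Ow\|$. For small $c_0$, the right side therefore has norm at least $\frac12\|\nabla\mathsf Ow\|$.

Let $s_j$ be the squared norm of the degree-$j$ Hermite component of $w$. Since the bumps are disjoint and have width $\sqrt\varepsilon$,
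$$\sum_jjs_j=\|\nabla w\|^2\gtrsim\frac M{n\varepsilon},\qquad\sum_jj^2s_j=\|\nabla^2w\|^2+\|\nabla w\|^2\lesssim\frac{\|\nabla w\|^2}\varepsilon.$$
Jensen's inequality, with weights proportional to $js_j$, gives
$$\|\nabla\mathsf Ow\|^2=\sum_jjr^{2j}s_j\ge\|\nabla w\|^2\exp\Big(-\varepsilon\,\frac{\sum_jj^2s_j}{\sum_jjs_j}\Big)\gtrsim\frac M{n\varepsilon}.$$
By (20),
$$\mathcal M(n,\varepsilon)\gtrsim\frac{\varepsilon M}n\asymp\frac{\varepsilon^{1-d/2}\ell^d}n.$$
This proves (b). For $c_1\varepsilon_n\le\varepsilon\le\varepsilon_n$, the bound is of order $n^{-6/(d+4)}$, which completes (c). ∎
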